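\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Randomly Initialized Acceleration on Diffeomorphisms:\\
Robustness to Fine-Scale Image Noise under High-Order Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sundaramoorthi and Yezzi extended Nesterov's acceleration to diffeomorphisms, and observed that it tolerates image noise that defeats gradient descent. We prove a theorem of this kind in infinite dimensions. The setting is least-squares registration on a torus of dimension $n\ge2$. The regularizer contains a Sobolev norm of sufficiently high order and a barrier on the Jacobian, and the initial mapping and velocity receive a random perturbation, which may be arbitrarily small. We show that if the images converge only \emph{weakly} in $L^2$ to $H^1$ images, and the square of the warped image converges as a measure, then the accelerated evolutions converge in probability on bounded time intervals. In particular, fine-scale additive noise with zero mean and uniform variance has no effect in the limit, however strong it is and however it is correlated between the two images. No bound on its derivatives is needed. This holds for the original kinetic energy of a moving mass, whose evolution equation is local. For Sobolev kinetic energies of high order, it also holds for bounded limit images of bounded variation. In contrast, for smooth planar images, gradient descent with the same metric, regularizer and random initial mapping can be held near its starting point forever by noise that is arbitrarily small in $L^2$.
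\end{abstract}

\section{Introduction}

Accelerated optimization can be described as the motion of a damped particle \cite{su,wibisono}. Sundaramoorthi and Yezzi \cite{SY} carried this description over to the group of diffeomorphisms, and applied it to image registration. Their aim went beyond speed. They proposed that inertia, by averaging the gradient over time, could give the robustness to spurious local minima that is usually bought by inverting a differential operator. In their experiments, acceleration degraded far more slowly than gradient descent under salt and pepper noise. They also suggested combining acceleration with a Sobolev metric for further robustness. Neither proposal came with a proof.

Image noise is a severe perturbation of the registration problem. Noises $N_0,N_1$ in the two images add to the objective, among other terms, the correlation
\begin{equation}\label{eq:corr}
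 -\int N_0(x)\,N_1(\phi(x))\ud x .
\end{equation}
If the noise has fixed amplitude and wavelength $1/\lambda$, this term can have wells of depth of order one and slope of order $\lambda$. The choice $N_0=N_1\circ\phi_*$ puts such a well at any prescribed diffeomorphism $\phi_*$. So the perturbation need not be small even in the uniform norm, and its gradient need not be bounded as $\lambda\to\infty$.

We prove that a randomly initialized accelerated evolution nevertheless ignores \eqref{eq:corr}. We work on the torus of dimension $n\ge2$, with a high-order regularizer and a barrier on the Jacobian. The precise assumptions are in Section~\ref{sec:background}. Under them, we obtain three results.
\begin{enumerate}
\item Let the reference images be bounded in $H^1$ and the corrupted images be bounded in $L^2$. On a bounded time interval, the distance between the two evolutions is controlled, in probability, by \emph{negative} Sobolev norms of the differences of the images and of the squared warped image (Theorem~\ref{thrm:stability}). The kinetic energy of \cite{SY} is allowed, so no differential operator has to be inverted.
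\item With a Sobolev kinetic energy of high order, it suffices to bound the reference images in $BV\cap L^\infty$. This defines a canonical evolution for images with edges, and identifies the effect of salt and pepper noise of any density on binary images (Theorem~\ref{thrm:limit} and Remark~\ref{rem:salt}).
\item For smooth reference images and noise small in $L^2$, acceleration eventually attains, with high probability, nearly as low an objective value as without noise (Theorem~\ref{thrm:value}). For $n=2$, such noise can keep gradient descent near its starting point forever (Theorem~\ref{thrm:descent}).
\end{enumerate}
The two methods in the third result share their metric, regularizer and random initial mapping, so the difference between them is due to inertia.

The proof combines three effects. First, the gradient of \eqref{eq:corr} is bounded in mean square at a \emph{random} mapping, because integration over the image gains $n/2$ derivatives. Second, Liouville's theorem keeps an inertial evolution from concentrating on the exceptional mappings. Third, integration over time gains a further fraction of a derivative. In infinite dimensions there is no volume for Liouville's theorem to preserve, and the second and third effects have to be established together.

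\subsection{Related Work}

\subsubsection{Acceleration and Local Minima}
The heavy ball was studied as a means of exploring local minima in \cite{agr}. Convergence rates and numerical schemes for accelerated PDEs are developed in \cite{calder,benyamin}. The pinning of gradient flows by small oscillations of the energy is analyzed in \cite{menon}. We know of no earlier theorem on the robustness of accelerated registration to fine-scale noise.

\subsubsection{Sobolev Methods and Diffeomorphic Registration}
Sobolev gradients \cite{sobolev} and Sobolev metrics on diffeomorphisms \cite{beg} are standard ways to regularize a descent. Well-posedness of Sobolev gradient flows for shape matching is studied in \cite{bkm}, and differentiation of the matching term for $BV$ images in \cite{vs}. Our Sobolev kinetic energies are flat norms on the displacement, and not right-invariant metrics. The barrier that keeps the mapping invertible is an idea of Healey and Kr\"omer \cite{hk}.

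\subsubsection{Averaging}
The gain from integrating along trajectories with distributed velocities is the velocity averaging effect of \cite{glps}. DiPerna and Lions \cite{dl} extended it to equations with a force, and oscillating potentials are treated in \cite{fh}. Lemma~\ref{lem:time} adapts the idea of comparison with free motion to our infinite-dimensional setting. The Gaussian computation in Lemma~\ref{lem:space} is of the type used for occupation densities \cite{gh} and in regularization by noise \cite{cg}. Here randomness enters only through the initial state.

\subsubsection{Flows of Rough Vector Fields}
For images with edges we use the logarithmic functional of Crippa and De Lellis \cite{cdl}. Champagnat and Jabin \cite{cj} applied a version of it to Newton's equations in finite dimensions, with bounded forces in $H^{3/4}$. The theories of flows on Gaussian spaces in \cite{cruzeiro,af} assume Sobolev regularity of the vector field and exponential integrability of its divergence. We have no such bounds uniformly in the noise. The use of Galerkin truncation and nonlinear smoothing to transport a Gaussian measure follows \cite{tzvetkov}. In our case the smoothing itself holds only with high probability, and its proof uses the bound on the transported measure.

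\section{Background for Accelerated Registration}\label{sec:background}

\subsection{The Potential}
Let $\T^n=(\R/2\pi\Z)^n$, $n\ge2$, carry the uniform probability measure. Put $\Lambda=(1-\Delta)^{1/2}$, $\jb{\xi}=(1+|\xi|^2)^{1/2}$ and $\|u\|_s=\|\Lambda^su\|_{L^2}$. We write mappings as $\phi=\mathrm{id}+u$ with $u:\T^n\to\R^n$. If $u$ is $C^1$ and $\det D\phi>0$, then $\phi$ is a covering of degree one, and hence a diffeomorphism.

\begin{definition}[Data]
A \emph{datum} is a triple $I=(I_0,I_1,P)$ of smooth real functions on $\T^n$ with $P\ge0$. We put $Q_I=\frac12I_1^2+P$. The datum has \emph{size at most $L$} if $\|I_0\|_{L^2}+\|Q_I\|_{L^1}\le L$. A pair of images is regarded as a datum with $P=0$.
\end{definition}

The potential is
\begin{equation}\label{eq:potential}
 U_I(\phi)=\frac12\int|I_1\circ\phi-I_0|^2\ud x+\int P\circ\phi\ud x
 +\int W(D\phi)\ud x+\frac\alpha2\|u\|_k^2 .
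\end{equation}
The function $P$ will record the variance of the noise in a limit. The weight $\alpha>0$ is arbitrary. The function $W$ is smooth on matrices of positive determinant, and $W(F)\ge c(\det F)^{-n-1}$ for some $c>0$. It may include the regularizer of Horn and Schunck \cite{hs}.

\subsection{The Accelerated Evolution}
We take the kinetic energy $\frac12\|\dot u\|_j^2$. For $j=0$ it equals $\frac12\int\rho|v|^2$, where $\rho$ is the uniform mass transported by $\phi$ and $v$ is the Eulerian velocity. This is the choice of \cite{SY}. For $j>0$ it is a Sobolev kinetic energy. The stationary paths of the action $\int t^3[\frac12\|\dot u\|_j^2-U_I(\phi)]\ud t$ solve
\begin{equation}\label{eq:evol}
 \Lambda^{2j}\Big(\ddot u+\frac3t\dot u\Big)+\alpha\Lambda^{2k}u=f_I(u),\qquad
 f_I(u)=\dv W'(D\phi)-(\nabla Q_I)\circ\phi+I_0\,(\nabla I_1)\circ\phi .
\end{equation}
We start at $t=1$. Throughout the paper, $j$ and $k$ are integers with
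\begin{equation}\label{eq:orders}
 0\le j\le k,\qquad j+\frac{k-j}9\ge 4n+4 .
\end{equation}
For planar images, one may take $j=k=12$, or $j=0$ and $k=108$. We have not optimized these orders.

\subsection{Random Initialization}
A state is a pair $z=(u,\dot u)$. Let $\cH^s=H^{k+s}\times H^{j+s}$, with norm
\[
 |z|_s^2=\alpha\|u\|_{k+s}^2+\|\dot u\|_{j+s}^2 .
\]
Thus $\cH^0$ is the energy space. We fix the exponents
\[
 m=n+2,\qquad r=2n+2,\qquad p=3n+2 .
\]
Let $\mu$ be the law of $\sum_ig_ie_i$, where the $g_i$ are independent standard normal variables and $(e_i)$ is the orthonormal basis of real Fourier modes of $\cH^r$. Since $r-m>n/2$, this is a Gaussian measure on $\cH^m$.

\begin{definition}[Admissible Initialization]
A random initial state $z(1)$ is \emph{$L$-admissible} if its law is at most $L\mu$, and almost surely $|z(1)|_m\le L$ and $\det D\phi(1)\ge1/L$.
\end{definition}

For example, one may condition $\mu$ on any sufficiently small ball about $0$ in $\cH^m$. This gives an admissible initialization that is as close as desired to the identity mapping at rest.

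\section{Robustness of Accelerated Optimization}

We first record that the evolution is well defined. We then state the stability estimate, and its consequences for limits of images and for long times.

\subsection{Stability in Weak Norms}
Let $\cD_R=\{u:\|u\|_k\le R,\ \det D\phi\ge1/R\}$.

\begin{theorem}[Global Evolution in the Diffeomorphism Group]\label{thrm:global}
For a datum $I$ of size at most $L$ and an $L$-admissible initial state, equation \eqref{eq:evol} has a unique solution $z^I\in C([1,\infty);\cH^0)$. Its energy $E^I=\frac12\|\dot u\|_j^2+U_I(\phi)$ is nonincreasing. Moreover $u(t)\in\cD_R$ for all $t$, where $R$ depends only on $n,j,k,\alpha,W,L$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gradients}.\end{proof}

We compare two data by
\[
 \dist(I,J)=\|I_0-J_0\|_{-1}+\|I_1-J_1\|_{-1}+\|\nabla(Q_I-Q_J)\|_{-m}.
\]
We compare their evolutions from a common initial state by
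\[
 D_T(I,J)=\min\Big\{1,\ \sup_{1\le t\le T}|z^J(t)-z^I(t)|_0\Big\}.
\]

\begin{theorem}[Stability under Weakly Small Noise]\label{thrm:stability}
Assume \eqref{eq:orders}. Let $I,J$ be deterministic data of size at most $L$, with $\dist(I,J)\le\eta$, where $0<\eta\le1/2$. Start both evolutions from the same $L$-admissible state, and let $T>1$.
\begin{enumerate}
\item[(a)] If $\|I_a\|_{H^1}\le L$ for $a=0,1$, then
\[
 \E\,D_T(I,J)\le C\eta^{\theta}.
\]
\item[(b)] If $j\ge4n+4$ and $\|I_a\|_{L^\infty}+\|\nabla I_a\|_{L^1}\le L$ for $a=0,1$, then
\[
 \E\,D_T(I,J)\le C|\log\eta|^{-1/5}.
\]
\end{enumerate}
Here $\theta>0$ depends only on $n$, and $C$ depends only on $n,j,k,\alpha,W,L,T$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:liouville}--\ref{app:bv}.\end{proof}

The smoothness of $J$ serves only to define its evolution. No derivative of $J$ enters the constants. The noise may be designed with full knowledge of $I$ and of the law of the initial state, though not of its realization.

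\subsection{Limits of Noisy and Discontinuous Images}

\begin{theorem}[Weak Continuity of the Accelerated Evolution]\label{thrm:limit}
Assume \eqref{eq:orders} and fix an admissible initial state. Let $J^\nu=(J_0^\nu,J_1^\nu)$ be pairs of smooth images such that
\[
 J_a^\nu\rightharpoonup I_a\ \text{ weakly in }L^2\quad(a=0,1),\qquad
 \tfrac12(J_1^\nu)^2\rightharpoonup\tfrac12I_1^2+P\ \text{ weakly as measures}.
\]
Suppose that $I_0,I_1\in H^1$, or that $j\ge4n+4$ and $I_0,I_1\in BV\cap L^\infty$. Then, for every $T$, the evolutions $z^{J^\nu}$ converge in probability in $C([1,T];\cH^0)$. The limit is a path of diffeomorphisms that depends on the sequence only through $I_0$, $I_1$ and $\nabla P$. If $I=(I_0,I_1,P)$ is smooth, the limit is $z^I$.
\end{theorem}
\begin{proof}
The measure $P$ is nonnegative by weak lower semicontinuity. Let $I^\nu$ be the mollification of the triple $I$ at scale $1/\nu$. The data $I^\nu$ and $J^\nu$ have bounded size, and the $I^\nu$ satisfy hypothesis (a) or (b) of Theorem~\ref{thrm:stability} uniformly. The embeddings of $L^2$ in $H^{-1}$ and of finite measures in $H^{1-m}$ are compact. Hence $\dist(I^\nu,J^{\nu'})\to0$, and so $\E D_T(I^\nu,J^{\nu'})\to0$, as $\nu,\nu'\to\infty$.

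By the triangle inequality, both sequences of evolutions are Cauchy in probability and have the same limit. It lies in the closed set $\cD_R$. The evolutions $z^{I^\nu}$ depend only on $I_0,I_1,\nabla P$. If $I$ is smooth, we may take $I^\nu=I$.
\end{proof}

\begin{remark}[Noise of Arbitrary Strength]
Let $I_0,I_1$ be smooth and $J_a^\nu=I_a+N_a^\nu$. Suppose that $N_a^\nu\rightharpoonup0$ in $L^2$ and that $(N_1^\nu)^2$ converges weakly to a constant. Then $\nabla P=0$, and the noisy evolutions converge to the noiseless one. An example is $N_1^\nu(y)=A\cos\nu y_1$ and $N_0^\nu=N_1^\nu\circ\phi_*$, for any amplitude $A$ and any smooth diffeomorphism $\phi_*$. If the variance is not uniform, the theorem shows that its entire effect is the force $-(\nabla P)\circ\phi$.
\end{remark}

\begin{remark}[Salt and Pepper Noise]\label{rem:salt}
Let $j\ge4n+4$, and let $I_0,I_1$ be indicators of sets of finite perimeter, such as the squares used in \cite{SY}. On a grid of mesh $2\pi/\nu$, overwrite each pixel independently, with probability $q<1$, by a fair random bit. Smooth the result with an $L^2$ error tending to zero. By the law of large numbers, the images and their squares almost surely converge weakly to $(1-q)I_a+q/2$. Thus $P=\frac q4(1-\frac q2)$ is constant. Adding the same constant to both images does not change the potential. So the limit is the evolution of the noiseless images $(1-q)I_0$ and $(1-q)I_1$: the noise only lowers the contrast.
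\end{remark}

\subsection{The Value Attained at Long Times}
When the noise is small in $L^2$, the decrease of energy gives a conclusion for all later times.

\begin{theorem}[Persistence of the Optimized Value]\label{thrm:value}
Assume \eqref{eq:orders}. Fix a pair $I$ of smooth images, an admissible initial state and $\varepsilon>0$. There are $T$ and $\eta>0$ such that, for each pair $J$ of smooth images with $\|J_a-I_a\|_{L^2}\le\eta$ for $a=0,1$,
\[
 \Prob\Big\{\sup_{t\ge T}U_I(\phi^J(t))\le\limsup_{t\to\infty}U_I(\phi^I(t))+\varepsilon\Big\}\ge1-\varepsilon .
\]
\end{theorem}
\begin{proof}
We have $\dot E^I=-\frac3t\|\dot u^I\|_j^2$ and $E^I\ge0$, so $\liminf\|\dot u^I\|_j=0$. Hence $E^I(t)$ decreases to $\limsup U_I(\phi^I(t))$. Choose $T$ so that $E^I(T)$ is within $\varepsilon/2$ of this limit with probability at least $1-\varepsilon/2$.

On $\cD_R$ the function $U_I$ is Lipschitz in $H^k$, and $|U_J-U_I|\le C\eta$ for $\eta\le1$. So, for $t\ge T$,
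\[
 U_I(\phi^J(t))\le E^J(T)+C\eta\le E^I(T)+C\eta+CD_T(I,J).
\]
Since $\dist(I,J)\le C\eta$, Theorem~\ref{thrm:stability}(a) completes the proof.
\end{proof}

\subsection{Discussion}
For $j=0$, the proof gives a precise meaning to the proposal in \cite{SY} that averaging in time can replace averaging in space. At each instant, the force is bounded only in a negative Sobolev space, and only in mean square. The spatial mode $\xi$ responds to the component of the force at time frequency $\omega_\xi=\sqrt\alpha\jb\xi^{k}$. Lemma~\ref{lem:time} bounds that component by $C\omega_\xi^{-1/9}$ in expectation, up to a stopping time. The response therefore gains $k/9$ spatial derivatives, although the equation contains no inverse operator.

\section{Comparison with Gradient Descent}

The gradient descent of \eqref{eq:potential} for the same metric is
\begin{equation}\label{eq:descent}
 \Lambda^{2j}\dot u+\alpha\Lambda^{2k}u=f_J(u),\qquad t\ge1 .
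\end{equation}
It is an $L^2$ descent for $j=0$ and a Sobolev descent for $j>0$. The next theorem shows that the regularizer, the metric and the random start do not by themselves give robustness.

\begin{theorem}[Freezing of Gradient Descent]\label{thrm:descent}
Let $n=2$ and assume \eqref{eq:orders}. Fix a pair $I$ of smooth images, and let $u(1)$ be the position of an admissible initial state. For every $0\le\sigma<1/4$ and $\varepsilon>0$, there is a pair $J$ of smooth images with $\|J_a-I_a\|_{H^\sigma}\le\varepsilon$ for $a=0,1$, such that the solution of \eqref{eq:descent} satisfies
\[
 \Prob\Big\{\sup_{t\ge1}\|\phi(t)-\phi(1)\|_{C^1}\le\varepsilon\Big\}\ge1-\varepsilon .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

The noise consists of narrow bright spots in one image and thin dark lines in the other. It is small in $H^\sigma$, but not in $L^\infty$. As $\varepsilon\to0$, it prevents gradient descent from reducing the mismatch between the clean images by any fixed amount. By Theorems~\ref{thrm:stability} and~\ref{thrm:value}, the same noise has a vanishing effect on the accelerated evolution over bounded times, and a vanishing cost in the value that it attains.

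\section{Conclusion}
With a high-order regularizer and a random initial state, accelerated registration has a robustness that gradient descent lacks. Over bounded times, and for limit images in the stated classes, it responds only to the weak limits of the images and to the local variance of the warped one.

Several questions remain. Condition \eqref{eq:orders} excludes the Horn--Schunck regularizer on its own, which is the one used in the experiments of \cite{SY}. The proof does not cover an exactly deterministic start, and its constants grow as the random perturbation shrinks. We have not treated discrete time steps or right-invariant metrics. Finally, our results compare the noisy evolution with a reference evolution. They do not assert that either one finds a global minimum.

\appendix

Unless stated otherwise, positive constants $c,C$ depend only on $n,j,k,\alpha,W,L,T$. Note that $H^m\subset C^2$ is an algebra and that
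\[
 2m\le m+p=2r=4n+4\le k .
\]
For $u\in\cD_R$, both $\phi$ and $\phi^{-1}$ are bounded in $C^{m+1}$.

\subsection{Functional Gradients and Global Existence}\label{app:gradients}

Put $\cA(u,v)=(v,-\alpha\Lambda^{2k-2j}u)$ and $\cB f=(0,\Lambda^{-2j}f)$. Equation \eqref{eq:evol} becomes
\begin{equation}\label{eq:system}
 \dot z=\cA z-\tfrac3t(0,\dot u)+\cB f_I(u).
\end{equation}
The group $e^{t\cA}$ is unitary on every $\cH^s$. It rotates the mode $\xi$ at frequency $\omega_\xi=\sqrt\alpha\jb\xi^{k-j}$. Also,
\begin{equation}\label{eq:B}
 |\cB f|_s=\|f\|_{s-j},\qquad |\cA^{-1}\cB f|_s=\alpha^{-1/2}\|f\|_{s-k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thrm:global}]
For a smooth datum, $f_I$ is Lipschitz from each $\cD_R\subset H^k$ to $H^{k-2}$, with a constant that depends on the datum. So \eqref{eq:system} is locally well posed in $\cH^0$, and $\dot E^I=-\frac3t\|\dot u\|_j^2$. A change of variables gives $E^I(1)\le C$. Therefore $|z|_0$ and $\int(\det D\phi)^{-n-1}\ud x$ stay bounded.

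In particular, $\det D\phi$ is uniformly Lipschitz. If its minimum is a small number $\delta$, it is at most $2\delta$ on a ball of radius $c\delta$, and the last integral is at least $c/\delta$. Hence $\delta$ is bounded below, and the solution is global.
\end{proof}

Call a map $g$ on $\cD_R$ \emph{regular with constant $C'$} if
\[
 \|g(u)\|_{-m}\le C',\qquad \|g(u)-g(u')\|_{-m}\le C'\|u-u'\|_m .
\]
The map $u\mapsto\dv W'(D\phi)$ is regular with constant $C$.

\begin{lemma}[Deterministic Bounds]\label{lem:det}
Let $A_0,A_1$ be smooth. The map $g(u)=A_0\,(\nabla A_1)\circ\phi$ is regular with constant
\[
 C\min\big\{\|A_0\|_{L^1}\|A_1\|_{C^2},\ \|A_0\|_{H^1}\|A_1\|_{H^1},\ \|A_0\|_{C^2}\|A_1\|_{L^1}\big\}.
\]
On $\cD_R$ we also have
\[
 \|g(u)\|_{-m}\le C\|A_0\|_{L^\infty}\|\nabla A_1\|_{L^1},\qquad
 \|(\nabla A_1)\circ\phi\|_{-m}\le C\|\nabla A_1\|_{-m}.
\]
\end{lemma}
\begin{proof}
Pair $g(u)$, and its derivative in a direction $h\in H^m$, with a field $\chi\in H^m$. This gives sums of the integrals
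\[
 \int A_0\chi_a\,(\partial_aA_1)\circ\phi\ud x,\qquad
 \int A_0\chi_ah_b\,(\partial_a\partial_bA_1)\circ\phi\ud x .
\]
The identity $(\partial_aA)\circ\phi=\sum_b[(D\phi)^{-1}]_{ba}\,\partial_b(A\circ\phi)$ lets us integrate by parts any number of the derivatives on $A_1$. Composition with $\phi$ is bounded on Lebesgue spaces, and $H^m\subset C^2$. This proves the three bounds for $g$ and for its derivative on $\cD_{2R}$. If $\|u-u'\|_m$ is small, the segment from $u$ to $u'$ lies in $\cD_{2R}$. Otherwise the Lipschitz bound follows from boundedness.

The next estimate follows from $L^1\subset H^{-m}$. The last one is dual to the boundedness of $\chi\mapsto(\chi/\det D\phi)\circ\phi^{-1}$ on $H^m$.
\end{proof}

\subsection{Transport of the Gaussian Measure}\label{app:liouville}

Let $S(t,t')$ be the propagator of \eqref{eq:system} without the force term. It acts mode by mode. For $t,t'\in[1,T+1]$, its norm on every $\cH^s$ is at most $C$. Let $\mu_t$ be the image of $\mu$ under $S(t,1)$. The \emph{nonlinear part} of a solution is
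\[
 w(t)=z(t)-S(t,1)z(1).
\]
For a smooth datum it is continuous in $\cH^p$, because $p-j\le k-2$.

\begin{lemma}[Liouville Bound]\label{lem:liouville}
For every $A>0$ there is $C_A$, independent of the datum, such that
\[
 \Prob\{|w(t)|_p\le A,\ z(t)\in O\}\le C_A\,\mu_t(O)
\]
for all $t\in[1,T]$ and all Borel sets $O\subset\cH^0$.
\end{lemma}
\begin{proof}
Let $\Pi_N$ project onto the frequencies $|\xi|\le N$. Replace $f_I(u)$ by $\Pi_Nf_I(\Pi_Nu)$, and let $z_N$ be the solution with initial state $Z=z(1)$. The exact trajectory on $[1,T]$ is compact, and $\cB f_I$ is Lipschitz from a neighborhood of it into $\cH^p$. By Gronwall's inequality, for each $Z$ the solution $z_N$ exists on $[1,T]$ for large $N$, and $z_N-z\to0$ in $C([1,T];\cH^p)$.

Set $Y=S(1,t)z_N(t)$. The high modes of $Y$ are those of $Z$. The low modes solve an ordinary differential equation. The Jacobian of its vector field is conjugate to that of $(u,v)\mapsto\cB\Pi_Nf_I(u)$, which has trace zero. So $\Pi_NZ\mapsto\Pi_NY$ is injective and preserves volume on its domain.

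The low modes have density proportional to $\exp(-\frac12|\cdot|_r^2)$ under $\mu$, and they are independent of the high modes. Since $m+p=2r$ and $r\le p$,
\[
 \tfrac12|\Pi_NY|_r^2-\tfrac12|\Pi_NZ|_r^2\le|Z|_m|Y-Z|_p+\tfrac12|Y-Z|_p^2 .
\]
Let $w_N$ be the nonlinear part of $z_N$. The right side is bounded when $|Z|_m\le L$ and $|w_N(t)|_p\le A+1$. A change of variables now gives
\[
 \Prob\{|w_N(t)|_p\le A+1,\ z_N(t)\in O\}\le C_A\,\mu_t(O).
\]
Fatou's lemma proves the claim for open $O$, and outer regularity extends it to Borel sets.
\end{proof}

\subsection{Averaging in Space}\label{app:space}

Write $u=\bar u+u^\circ$, where $\bar u$ is the spatial mean. Under $\mu_t$, the mean $(\bar u,\bar v)$ of the state $(u,v)$ is independent of its other modes. The pair $(\bar u\bmod2\pi,\ \bar v)$ has density at most $Ce^{-c|\bar v|^2}$. The field $u^\circ$ is centered, Gaussian and stationary, and its components are independent and identically distributed. The modes $|\xi|=1$ alone give
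\begin{equation}\label{eq:increments}
 \E|u_a^\circ(x)-u_a^\circ(x')|^2\ge c\,|x-x'|^2 ,
\end{equation}
where $|x-x'|$ is the distance on the torus. These bounds are uniform for $t\in[1,T+1]$.

Let $\tilde\mu_t$ be the law of $u$ when $u^\circ$ is distributed as under $\mu_t$, and $\bar u$ is independent and uniform on $[0,2\pi)^n$. For nonnegative functions of $u$ that are periodic in $\bar u$, we have $\E_{\mu_t}\le C\,\E_{\tilde\mu_t}$.

For a smooth kernel $K$ on $\T^n\times\T^n$, possibly complex or vector valued, write
\[
 K(x,y)=\sum_{\zeta\in\Z^n}\hat K(x,\zeta)e^{i\zeta\cdot y},\qquad
 [K](u)(x)=K(x,\phi(x)).
\]

\begin{lemma}[Gain of $n/2$ Derivatives]\label{lem:space}
We have
\[
 \E_{\tilde\mu_t}\big\|[K](u)\big\|_{-m}^2\le C\sum_\zeta\jb\zeta^{-n}\|\hat K(\cdot,\zeta)\|_{L^2}^2 .
\]
Kernels with disjoint sets of frequencies $\zeta$ give orthogonal elements of $L^2(\tilde\mu_t;H^{-m})$. They remain orthogonal after restriction to an event that depends only on $u^\circ$.
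\end{lemma}
\begin{proof}
The term of frequency $\zeta$ depends on $\bar u$ only through the factor $e^{i\zeta\cdot\bar u}$. This proves orthogonality. For $a\in L^2(\T^n)$, the Gaussian characteristic function, \eqref{eq:increments} and Young's inequality give
\begin{equation}\label{eq:onemode}
 \E\Big|\int a(x)e^{i\zeta\cdot u^\circ(x)}\ud x\Big|^2
 \le\iint|a(x)||a(x')|e^{-c|\zeta|^2|x-x'|^2}\ud x\ud x'
 \le C\jb\zeta^{-n}\|a\|_{L^2}^2 .
\end{equation}
Apply this to $a(x)=e^{i(\zeta-\xi)\cdot x}\hat K(x,\zeta)$. Then sum over $\zeta$, and over $\xi$ with the summable weight $\jb\xi^{-2m}$.
\end{proof}

From now until Appendix~\ref{app:descent}, $\lambda$ ranges over $1,2,4,\dots$. A kernel \emph{has frequency $\lambda$} if it involves only $\zeta$ with $\lambda\le\jb\zeta<2\lambda$. Every kernel is the sum of such pieces $K_\lambda$.

Fix $C_1$ so that $\|hg\|_{-m}\le C_1\|h\|_m\|g\|_{-m}$. For $K$ of frequency $\lambda$, define
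\[
 M_K(u)=\sum_{\beta}\frac{C_1^{|\beta|}}{\beta!\,\lambda^{|\beta|}}\big\|[\partial_y^\beta K](u)\big\|_{-m},
\]
where the sum is over all multi-indices. Since $\|\partial_y^\beta K\|_{L^2}\le(2\lambda)^{|\beta|}\|K\|_{L^2}$, Lemma~\ref{lem:space} gives
\begin{equation}\label{eq:M}
 \|M_K\|_{L^2(\tilde\mu_t)}\le C\lambda^{-n/2}\|K\|_{L^2}.
\end{equation}
The kernel is a trigonometric polynomial in $y$, so $[K](u+h)=\sum_\beta[\partial_y^\beta K](u)h^\beta/\beta!$. Consequently
\begin{align}
 \big\|[K](u+h)-[K](u)-[\nabla_yK](u)\,h\big\|_{-m}
 &\le\lambda^2\|h\|_m^2M_K(u)&&\text{if }\lambda\|h\|_m\le1,\label{eq:taylor}\\
 \big\|[K](u+h)-[K](u)\big\|_{-m}
 &\le\lambda\|h\|_m\big(M_K(u)+M_K(u+h)\big)&&\text{for all }h.\label{eq:lip}
\end{align}
When $\lambda\|h\|_m>1$, the second bound follows from $\|[K]\|_{-m}\le M_K$.

\subsection{Averaging in Time}\label{app:time}

\begin{lemma}[Averaging along the Nonlinear Evolution]\label{lem:time}
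Let $u$ solve \eqref{eq:evol} for a datum $J$ of size at most $L$, from an $L$-admissible state. Let $\tau$ be the first time at which $|w|_p=A$, or $T$ if there is no such time in $[1,T]$. Let $K$ have frequency $\lambda$, and put $G(u)=\int[K](u)\ud x$. Then, for every real $\omega\ne0$,
\[
 \E\sup_{t\le\tau}\Big|\int_1^te^{i\omega s}G(u(s))\ud s\Big|
 \le C_A\,\lambda^{-n/2}\|K\|_{L^2}\min\Big\{\lambda^{-1/8},\frac\lambda{|\omega|}\Big\}.
\]
\end{lemma}
\begin{proof}
Normalize $\lambda^{-n/2}\|K\|_{L^2}=1$, and note that $|G|\le\|[K]\|_{-m}\le M_K$. By Lemma~\ref{lem:det}, the force $f_J$ differs from $[J_0\otimes\nabla J_1]$ by a term bounded in $H^{-m}$. Since $n\ge2$, we have $|\zeta|^2\jb\zeta^{-n}\le1$. So Lemmas~\ref{lem:liouville} and~\ref{lem:space}, with \eqref{eq:M}, give
\begin{equation}\label{eq:square}
 \E\int_1^\tau\Big(\|f_J(u(s))\|_{-m}^2+M_K(u(s))^2\Big)\ud s\le C_A .
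\end{equation}

Before $\tau$ we have $\|\dot u\|_m\le|z|_m\le C_A$, and hence $|\frac{\ud}{\ud s}G(u(s))|\le C_A\lambda M_K(u(s))$. Integration by parts bounds the supremum in the lemma by
\[
 \frac{C_A}{|\omega|}\Big(|G(u(1))|+\lambda\int_1^\tau M_K(u(s))\ud s\Big).
\]
Its expectation is at most $C_A\lambda/|\omega|$. It remains to prove the bound $C_A\lambda^{-1/8}$. Put $\ell=\lambda^{-3/4}$.

\emph{Step 1: a comparison path.} For a state $z=(u,v)$ at time $t$, define $\tilde u(s)$ for $0\le s\le\ell$ as follows. Its mean is $\bar u+s\bar v$. Its other modes are those of the position component of $S(t+s,t)z$. We claim that
\begin{equation}\label{eq:free}
 \E_{\mu_t}\Big|\int_0^\ell e^{i\omega s}G(\tilde u(s))\ud s\Big|^2\le\frac{C\ell}\lambda,
 \qquad \E_{\mu_t}M_K(\tilde u(s))^2\le C .
\end{equation}
The law of $\tilde u(s)$, with its mean reduced modulo $2\pi$, is at most $C\tilde\mu_{t+s}$. So \eqref{eq:M} proves the second claim, and also the first when $\lambda=1$.

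For $\lambda\ge2$, write
\[
 G(\tilde u(s))=\sum_\zeta e^{i\zeta\cdot(\bar u+s\bar v)}G_\zeta(s),
\]
where $G_\zeta$ is independent of $(\bar u,\bar v)$. Bound the density of $(\bar u\bmod 2\pi,\bar v)$ by $Ce^{-c|\bar v|^2}$. Integration in $\bar u$ removes the cross terms. Under the weight $e^{-c|\bar v|^2}$, the variable $\zeta\cdot\bar v$ has density at most $C/\lambda$. By Plancherel's theorem in this variable, the first expectation in \eqref{eq:free} is at most
\[
 \frac C\lambda\sum_\zeta\int_0^\ell\E|G_\zeta(s)|^2\ud s .
\]
By \eqref{eq:onemode}, this is at most $C\ell/\lambda$.

\emph{Step 2: distance to the comparison path.} Now let $z=z(t)$ be the state of the solution. Under the linear equation, a unit velocity in mode $\xi$ produces, after a time $s$, a displacement of at most
\[
 C\min\{s,\omega_\xi^{-1}\}\le C(s/\omega_\xi)^{1/2}.
\]
By \eqref{eq:orders}, $2j+(k-j)/2\ge2m$. Also, the mean of the linear solution differs from $\bar u+s\bar v$ by at most $Cs^2$, since the energy is bounded. So, if $t+\ell\le\tau$, Duhamel's formula gives
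\begin{equation}\label{eq:deviation}
 \sup_{s\le\ell}\|u(t+s)-\tilde u(s)\|_m
 \le C\ell^{1/2}\int_t^{t+\ell}\big(1+\|f_J(u(s'))\|_{-m}\big)\ud s' .
\end{equation}

\emph{Step 3: summation.} Cut $[1,t]$ at the deterministic times $t_i=1+i\ell$. By the Cauchy--Schwarz inequality and \eqref{eq:square}, the last, incomplete interval contributes at most $C_A\ell^{1/2}$ to the expected supremum.

On each complete interval, replace $u$ by the comparison path issued from $z(t_i)$. Lemma~\ref{lem:liouville} applies to $z(t_i)$ on the event $t_i\le\tau$. By \eqref{eq:free}, the resulting integrals, of which there are at most $T/\ell$, contribute at most $C_A(\lambda\ell)^{-1/2}$.

By \eqref{eq:lip} and \eqref{eq:deviation}, the error of the replacement on one interval is at most
\[
 C\lambda\ell^{3/2}
 \Big(\int_{t_i}^{t_{i+1}}\big(1+\|f_J\|_{-m}\big)^2\ud s\Big)^{1/2}
 \Big(\int_0^\ell\big(M_K(u(t_i+s))+M_K(\tilde u(s))\big)^2\ud s\Big)^{1/2}.
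\]
Sum over the intervals contained in $[1,\tau]$, take expectations, and use the Cauchy--Schwarz inequality with \eqref{eq:square} and \eqref{eq:free}. The result is at most $C_A\lambda\ell^{3/2}$. Finally,
\[
 \ell^{1/2}+(\lambda\ell)^{-1/2}+\lambda\ell^{3/2}\le3\lambda^{-1/8}.\qedhere
\]
\end{proof}

\subsection{The Impulse of the Noise}\label{app:impulse}

Assume the hypotheses of Theorem~\ref{thrm:stability}, in either case. From now on let $K=J_0\otimes J_1-I_0\otimes I_1$, so that $\|K\|_{L^2}\le C$. Split the force as
\[
 f_J=g+[\nabla_yK],\qquad
 g(u)=\dv W'(D\phi)-(\nabla Q_J)\circ\phi+I_0\,(\nabla I_1)\circ\phi .
\]
Define the accumulated impulse of the noise, and its maximum, by
\[
 \Xi(t)=\int_1^te^{-s\cA}\cB[\nabla_yK](u^J(s))\ud s,\qquad
 X(t)=\sup_{s\le t}|\Xi(s)|_p .
\]

\begin{lemma}[Closing the Estimates]\label{lem:impulse}
There are $C_0$ and $\theta_0=\theta_0(n)\in(0,1]$ with the following properties. On $[1,T]$,
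\begin{equation}\label{eq:w}
 |w^J(t)|_p\le C_0(1+X(t)),\qquad |w^I(t)|_p\le C_0 .
\end{equation}
If $\tau$ is the time of Lemma~\ref{lem:time} for $J$ and $A=3C_0$, then $\E X(\tau)\le C\eta^{\theta_0}$.
\end{lemma}
\begin{proof}
In both cases, Lemma~\ref{lem:det} gives $\|g\|_{-m}\le C$. In case (b) we have $j\ge m+p$, so $|\cB g|_p\le C$ by \eqref{eq:B}. In case (a) the map $g$ is regular, and we integrate by parts in time, using \eqref{eq:B} and $k\ge m+p$. In either case,
\[
 \Big|\int_1^te^{-s\cA}\cB g(u^J(s))\ud s\Big|_p
 \le C+C\int_1^t\|\dot u^J\|_m\ud s\le C+C\int_1^t|w^J|_p\ud s .
\]
The friction term is a bounded operator on $\cH^p$. So Duhamel's formula and Gronwall's inequality give the first bound in \eqref{eq:w}. The second is the special case $J=I$. No probability has been used so far, so $C_0$ is fixed before we apply Lemma~\ref{lem:time}.

Let $G_{\xi,\lambda}(u)=\int e^{-i\xi\cdot x}[\nabla_yK_\lambda](u)\ud x$, and put
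\[
 b_{\xi,\lambda}=\sum_\pm\E\sup_{t\le\tau}\Big|\int_1^te^{\pm i\omega_\xi s}G_{\xi,\lambda}(u^J(s))\ud s\Big| .
\]
Bounding the $\ell^2$ norm over the modes by the $\ell^1$ norm, we get
\begin{equation}\label{eq:sum}
 \E X(\tau)\le C\sum_{\xi,\lambda}\jb\xi^{p-j}b_{\xi,\lambda}.
\end{equation}
The kernel $e^{-i\xi\cdot x}\nabla_yK_\lambda$ has $L^2$ norm at most $C\lambda$. Since $n\ge2$, Lemma~\ref{lem:time} gives
\begin{equation}\label{eq:b}
 b_{\xi,\lambda}\le C\min\{\lambda^{-1/8},\lambda/\omega_\xi\},\qquad
 \sum_\lambda b_{\xi,\lambda}\le C\omega_\xi^{-1/9}.
\end{equation}
By \eqref{eq:orders}, $\jb\xi^{p-j}\omega_\xi^{-1/9}\le C\jb\xi^{-n-2}$. So the terms of \eqref{eq:sum} with $\jb\xi>N$ contribute at most $CN^{-2}$.

For low frequencies we use the weak smallness of the noise. Write
\[
 K=(J_0-I_0)\otimes J_1+I_0\otimes(J_1-I_1).
\]
On $\cD_R$,
\[
 |G_{\xi,\lambda}|\le\|J_0-I_0\|_{-1}\big\|e^{-i\xi\cdot x}(\nabla J_{1,\lambda})\circ\phi\big\|_{1}
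 +C\|\nabla(J_1-I_1)_\lambda\|_{L^2}\le C\eta\jb\xi\lambda^2 .
\]
For $\jb\xi\le N$, use this bound when $\lambda\le\lambda_*$, and \eqref{eq:b} when $\lambda>\lambda_*$. Then
\[
 \E X(\tau)\le C\big(N^{-2}+N^{p+n}\lambda_*^{-1/8}+\eta N^{p+n+1}\lambda_*^2\big).
\]
Take $\lambda_*=N^{8(p+n+1)}$ and $N=\eta^{-\theta_0}$, where $1/\theta_0=17(p+n+1)+1$. Each of the three terms is then at most $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:stability}(a)]
We begin with estimates that hold in both cases. We may assume that $\eta$ is small. Put $\delta=\eta^{\theta_0/2}$ and $\Omega=\{X(\tau)\le\delta\}$. By Lemma~\ref{lem:impulse}, $\Prob(\Omega^c)\le C\delta$. On $\Omega$ we have $|w^J(\tau)|_p\le2C_0$, and therefore $\tau=T$.

Let $d=z^J-z^I=w^J-w^I$. On $\Omega$, the bounds \eqref{eq:w} give
\begin{equation}\label{eq:interp}
 |d|_0^2\le|d|_m|d|_{-m}\le C|d|_{-m}.
\end{equation}
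Set $y(t)=|e^{-t\cA}d(t)-\Xi(t)|_{-m}$. Then $y(1)=0$, and $|d|_{-m}\le y+\delta$ on $\Omega$. Since $k\ge2m$, also $\|u^J-u^I\|_m\le C(y+\delta)$. The last bound of Lemma~\ref{lem:det} gives $\|g-f_I\|_{-m}\le C\eta\le C\delta$. Subtracting the two copies of \eqref{eq:system}, we find on $\Omega$, for almost every $t$,
\begin{equation}\label{eq:difference}
 \dot y\le C(y+\delta)+\|f_I(u^J)-f_I(u^I)\|_{-m}.
\end{equation}

In case (a), the map $f_I$ is regular. Gronwall's inequality gives $y\le C\delta$ on $\Omega$. By \eqref{eq:interp}, $\E D_T\le C\delta^{1/2}$. This is the claim, with $\theta=\theta_0/4$.
\end{proof}

\subsection{Images of Bounded Variation}\label{app:bv}

In case (b), the part of $f_I$ that is not uniformly regular is $[F]$, where $F=I_0\otimes\nabla I_1$. Let $\mu_t^R$ be the restriction of $\tilde\mu_t$ to the event $\{u^\circ\in\cD_R\}$. This event contains $\{u\in\cD_R\}$.

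\begin{lemma}[A Lipschitz Bound in the Mean]\label{lem:lusin}
Assume (b). For small $\delta>0$ there is a function $\Gamma\ge0$, periodic in $\bar u$, such that
\[
 \big\|[F](u')-[F](u)\big\|_{-m}\le\big(\|u'-u\|_m+\delta\big)\big(\Gamma(u)+\Gamma(u')\big)
\]
for all $u,u'\in\cD_R$, and such that $\|\Gamma\|_{L^2(\mu_t^R)}\le C|\log\delta|^{3/5}$ for $t\in[1,T]$.
\end{lemma}
\begin{proof}
We first show that, for every multi-index $\beta$,
\begin{equation}\label{eq:bvpiece}
 \big\|[\partial_y^\beta F_\lambda]\big\|_{L^2(\mu_t^R;H^{-m})}\le C(2\lambda)^{|\beta|}\lambda^{-1}.
\end{equation}
For $\lambda=1$ this follows from Lemma~\ref{lem:space}, so let $\lambda\ge2$. We have
\[
 \|I_a(\cdot+h)-I_a\|_{L^2}^2\le2\|I_a\|_{L^\infty}\|\nabla I_a\|_{L^1}|h| .
\]
Averaging over $|h|\le1/s$ shows that the part of $I_a$ with frequencies $|\xi|\ge s$ has $L^2$ norm at most $Cs^{-1/2}$.

Split $I_0$ at the frequency $c_1\lambda$, where $c_1$ is small. By Lemma~\ref{lem:space}, the high part contributes to \eqref{eq:bvpiece} at most
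\[
 C\lambda^{-n/2}\cdot\lambda^{-1/2}\cdot(2\lambda)^{|\beta|}\lambda^{1/2},
\]
which suffices because $n\ge2$. For the low part, let $|\xi|\le c_1\lambda$ and $\lambda\le\jb\zeta<2\lambda$. Since $\phi$ is a diffeomorphism with uniform bounds, we can choose $c_1$ so that $|\xi+D\phi^T\zeta|\ge c\lambda$ everywhere. Then $m$ integrations by parts give
\[
 \Big|\int e^{i(\xi\cdot x+\zeta\cdot\phi(x))}\chi(x)\ud x\Big|\le C\lambda^{-m}\|\chi\|_m .
\]
Sum over $\xi$ and $\zeta$ with the Cauchy--Schwarz inequality. The low part contributes at most $C\lambda^{n-m}(2\lambda)^{|\beta|+1}$. As $m=n+2$, this proves \eqref{eq:bvpiece}.

Put $\widetilde M_\lambda=\lambda M_{F_\lambda}$. By \eqref{eq:bvpiece}, $\|\widetilde M_\lambda\|_{L^2(\mu_t^R)}\le C$. Define
\[
 \Gamma_0=\max_{\lambda_*\le1/\delta}\Big\|\sum_{\lambda\le\lambda_*}[\nabla_yF_\lambda]\Big\|_{-m}
 +\max_{\lambda\le1/\delta}\widetilde M_\lambda
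 +\sum_{\lambda>1/\delta}\frac{\widetilde M_\lambda}{\lambda\delta}.
\]
Let $N\le C|\log\delta|$ be the number of dyadic $\lambda\le1/\delta$. The second and third terms have $L^2(\mu_t^R)$ norms at most $C\sqrt N$ and $C$.

For the first term we use the Rademacher--Menshov argument. By Lemma~\ref{lem:space} and \eqref{eq:bvpiece}, the $N$ summands are orthogonal and have bounded norms. For each $i$, divide them into consecutive blocks of length $2^i$. The squared $L^2$ norms of the block sums add up to at most $CN$. So the maximum over these blocks has $L^2$ norm at most $C\sqrt N$. Every partial sum is a union of blocks, with at most one of each length. Hence
\[
 \|\Gamma_0\|_{L^2(\mu_t^R)}\le C\sqrt N\log N\le C|\log\delta|^{3/5}.
\]

Now let $h=u'-u$ and $\lambda_*=1/(\|h\|_m+\delta)$. For $\lambda\le\lambda_*$, apply \eqref{eq:taylor}. The linear terms add up to at most $C\|h\|_m\Gamma_0(u)$. The remainders add up to at most
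\[
 \|h\|_m^2\sum_{\lambda\le\lambda_*}\lambda\widetilde M_\lambda(u)\le2\|h\|_m\Gamma_0(u).
\]
For $\lambda>\lambda_*$, use $\|[F_\lambda]\|_{-m}\le\widetilde M_\lambda/\lambda$ at $u$ and at $u'$. These terms add up to at most $C\lambda_*^{-1}(\Gamma_0(u)+\Gamma_0(u'))$. So $\Gamma=C\Gamma_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:stability}(b)]
Keep $\delta$, $\Omega$ and $y$ from Appendix~\ref{app:impulse}. By \eqref{eq:difference} and Lemma~\ref{lem:lusin}, on $\Omega$ we have
\[
 \frac{\ud}{\ud t}\log\Big(1+\frac y\delta\Big)\le C\big(1+\Gamma(u^I)+\Gamma(u^J)\big).
\]
By \eqref{eq:w}, Lemma~\ref{lem:liouville} applies to both evolutions on $\Omega$. With $y^*=\sup_{[1,T]}y$, it follows that
\[
 \E\big[1_\Omega\log(1+y^*/\delta)\big]\le C|\log\delta|^{3/5}.
\]
By concavity, $\min\{1,y^*\}\le\log(1+y^*/\delta)/\log(1+1/\delta)$. Together with \eqref{eq:interp} and $\Prob(\Omega^c)\le C\delta$, this gives $\E D_T^2\le C|\log\delta|^{-2/5}$. Since $\delta$ is a fixed power of $\eta$, the claim follows.
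\end{proof}

\subsection{Freezing of Gradient Descent}\label{app:descent}

\begin{proof}[Proof of Theorem~\ref{thrm:descent}]
In this proof, constants may depend on $I$, but not on time. We take $J_a=I_a+N_a$ with $\|N_a\|_{L^2}\le1$.

\emph{Step 1: bounds independent of the noise.} Equation \eqref{eq:descent} is a semilinear parabolic equation if $j<k$, and an ordinary differential equation in $H^k$ if $j=k$. Its nonlinearity is smooth, so its solutions are smooth in $t>1$ with values in $H^k$ \cite[Ch.~3]{henry}. We have $\frac{\ud}{\ud t}U_J=-\|\dot u\|_j^2$. As in Theorem~\ref{thrm:global}, the solution is global, and
\begin{equation}\label{eq:gdbounds}
 u(t)\in\cD_R,\qquad \int_1^\infty\|\dot u\|_j^2\ud t\le C,\qquad
 \|u(t)-u(1)\|_{L^\infty}\le C(t-1)^{1/4}.
\end{equation}
The last bound follows by interpolation between $L^2$ and $H^k$. Let $\kappa$ bound the Lipschitz constants of the mappings $\phi$ with $u\in\cD_R$. Write $f_J=g+N_0\,(\nabla N_1)\circ\phi$, where now
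\[
 g=\dv W'(D\phi)-\tfrac12\nabla(J_1^2)\circ\phi+I_0\,(\nabla J_1)\circ\phi+N_0\,(\nabla I_1)\circ\phi .
\]
By Lemma~\ref{lem:det}, $g$ is regular on $\cD_{2R}$ with a constant independent of the noise.

\emph{Step 2: the noise.} Let $h=2\pi/M$ for a large integer $M$, and let $x_i$ be the points of the grid $(h\Z)^2$ in $\T^2$. Each coordinate $\phi_a(1,x_i)$ has an absolutely continuous law. So there is $\delta>0$ such that, with probability at least $1-\varepsilon$, all these coordinates are at distance at least $2\delta$ from $h\Z$. We work on that event. By \eqref{eq:gdbounds}, they stay at distance at least $\delta$ until a time $t_0>1$ that is deterministic and independent of the noise.

Choose a smooth $\psi\ge0$, supported in the unit ball, with $(2\pi)^{-2}\int_{\R^2}\psi=1$. Choose a smooth even function $b$, supported in $[-4\kappa,4\kappa]$ and convex on $[\kappa,\infty)$, with $b'=-1$ on $[\kappa,3\kappa]$. For large $B$ and $\lambda$, define periodically
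\[
 N_0(x)=B\lambda^{3/4}\sum_i\psi(\lambda(x-x_i)),\qquad
 N_1(y)=-\lambda^{1/4}\sum_{a=1}^2\sum_{s\in h\Z}b(\lambda(y_a-s)).
\]
Scaling, and interpolation between $L^2$ and $H^1$, give
\[
 \|N_0\|_{H^\sigma}+\|N_1\|_{H^\sigma}\le C(M,B)\lambda^{\sigma-1/4}.
\]
This tends to zero as $\lambda\to\infty$.

\emph{Step 3: no spot crosses a line.} Suppose that there is a first time $t_1$ at which some coordinate $\phi_a(t,x_i)$ is at distance $2\kappa/\lambda$ from $h\Z$. For large $\lambda$ we have $t_1>t_0$. Up to $t_1$, the image of the support of $N_0$ stays at distance at least $\kappa/\lambda$ from the grid lines. There the Hessian of $N_1$ is negative semidefinite, and $N_0\ge0$. Differentiating \eqref{eq:descent} in time and pairing with $\dot u$ therefore gives
\[
 \frac12\frac{\ud}{\ud t}\|\dot u\|_j^2\le-\alpha\|\dot u\|_k^2+C\|\dot u\|_m^2\le C\|\dot u\|_j^2 .
\]
The last step interpolates $H^m$ between $L^2$ and $H^k$. By \eqref{eq:gdbounds}, $\|\dot u(t_1)\|_j^2\le\|\dot u(s)\|_j^2+C$ for $1<s<t_0$. Averaging over $s$ yields
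\[
 \|\dot u(t_1)\|_j^2\le C+\frac C{t_0-1}.
\]

At time $t_1$, pair \eqref{eq:descent} with $\chi e_a$. Here $e_a$ is the $a$th coordinate vector, and $\chi$ is a fixed smooth function that equals one near $x_i$ and zero near the other grid points. The left side of the equation and the term $g$ contribute at most $C(M,t_0)$, independently of $B$ and $\lambda$.

On the spot around $x_i$, the coordinate $\phi_a$ lies on one side of a point of $h\Z$, at a distance between $\kappa/\lambda$ and $3\kappa/\lambda$. So the remaining term has absolute value
\[
 B\lambda^{3/4}\cdot\lambda^{-2}\cdot\lambda^{1/4}\cdot\lambda=B .
\]
Choosing $B>C(M,t_0)$, and then $\lambda$ large, gives a contradiction.

Thus each $\phi(t,x_i)$ stays in its initial grid cell forever. The mappings are uniformly Lipschitz, so $\|\phi(t)-\phi(1)\|_{L^\infty}\le Ch$. They are also bounded in $C^2$, so $\|\phi(t)-\phi(1)\|_{C^1}\le C\sqrt h$. This constant does not depend on $M$. Choosing $M$ large at the outset completes the proof.
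\end{proof}

\end{document}
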